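# A Short Proof of SAMM's Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Running an automated market maker as several parallel shards helps only if traders keep their orders whole and liquidity stays evenly spread. Chen, Vaisman, and Eyal showed that the fee of their protocol, SAMM, induces this behavior. Traders buy from a single smallest shard, an equilibrium exists, and in every equilibrium liquidity providers fill up the smallest shards. The model assumes fixed external prices, immediate arbitrage, non-negative fees, myopic providers, and orders of at most a fraction $c$ of each shard.

We give a short, self-contained proof in the same model. The traders' behavior follows from the monotonicity of one function of one variable. The providers' behavior, including existence, is the equality case of one bound on their revenue. The proof also drops one of the original conditions on the fee parameters and characterizes all equilibria.

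## 1 Introduction

An *Automated Market Maker* (AMM) handles trades one at a time, since each trade changes the reserves that price the next. SAMM [1] avoids this bottleneck by running $n$ independent pools, called *shards*, for the same token pair. Users choose among the shards, so the gain depends on their incentives. A trader who splits her order multiplies the load, and a provider who unbalances the shards concentrates it.

The main theoretical result of Chen, Vaisman, and Eyal [1] rules out both behaviors. It holds in a model with fixed external prices and immediate arbitrage (§3), for a family of non-negative fees with suitable parameters (§4). Providers are myopic, and orders are at most a fraction $c$ of each shard (§5.1). The result has five parts [1, Theorem 4.4, §5.3, Appendix J]:

- **(S1)** Splitting an order raises its cost, and so does moving it to a larger shard.
- **(S2)** A trader's strategy is optimal exactly when it buys everything from one smallest shard.
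- **(S3)** In every Subgame-Perfect Nash Equilibrium (SPNE), a provider uses her whole budget to fill up the smallest shards.
- **(S4)** An SPNE exists from every state.
- **(S5)** From a balanced state, an even deposit and any optimal trader strategy form an SPNE.

We prove all five in that setting, using two observations. The first is that the unit price of a trade is a decreasing function of the ratio between the order and the shard (§4). Splitting an order and moving it to a larger shard both lower this ratio. This gives (S1) and (S2).

The second is that the supremum of the provider's utility does not depend on how traders break ties (§5.2). It is an explicit number, so the equilibria are exactly the profiles in which traders act optimally and the provider attains it. This gives (S3), (S4), and (S5) together.

To summarize, this paper contributes (1) a short proof of (S1)–(S5) that invokes no result of [1], (2) the exact range of fee parameters for (S1), which is larger than the range obtained in [1], and (3) a characterization of all SPNE of this game.

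## 2 Related Work

The model, the fee, and statements (S1)–(S5) are due to Chen et al. [1]. Theirs is the only earlier proof we know. It establishes (S1) with a first derivative for the shard size, and with a second derivative, concavity, and induction for splitting [1, Appendix H]. It then uses three lemmas and a separate argument for each of (S2)–(S5) [1, Appendix J]. For (S3), it constructs a better action from each non-fillup action and carries mixed strategies through this construction.

We keep three of their ideas. Filling up uniquely maximizes the smallest shard. Revenue can be compared factor by factor, as share times fee. A provider can also steer a trader by leaving one shard slightly smaller than the rest. The simplification is to use one monotone function in place of two cost properties, and to compare every provider strategy with one number. This removes the concavity argument, the transformation of strategies, and the separate proofs of (S4) and (S5).

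The general principles involved are classical. That declining average cost makes cost subadditive is a basic fact about natural monopolies; see Baumol [2]. Bounding a leader's equilibrium payoff through actions that have a unique best reply is standard in leadership games; see von Stengel and Zamir [3]. Caruso, Ceparano, and Quartieri [4] characterize subgame-perfect outcomes in general single-leader games. The fillup action is the familiar water-filling allocation. We prove directly everything we use.

## 3 Model

We use the model of [1].

**Shards.** There are $n$ shards, each holding positive reserves of *token A* and *token B*. Buying $O^A$ units of token A from a shard with reserves $(R^A,R^B)$ costs

$$
G(R^A,R^B,O^A)=\frac{R^BO^A}{R^A-O^A}+\mathit{tf}(R^A,R^B,O^A)
$$

units of token B. The first term keeps the product of the reserves constant, and the second is the *trading fee*. For purchases of token B, exchange the roles of the tokens.

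**Participants.** At each step a random scheduler calls a trader or a liquidity provider, and traders have positive probability. A trader must buy a given amount of one token. A provider has a budget to deposit. Each shard pays out its fees to providers in proportion to their shares. Gas costs and withdrawals are not modeled.

**External Market and Arbitrageurs.** The tokens have fixed external prices $p^A$ and $p^B$. Immediate, fee-free arbitrage maintains $p^AR^A=p^BR^B$ in each shard. A trade followed by arbitrage therefore leaves the reserves unchanged.

## 4 The SAMM Fee

We recall the two properties that make up (S1) (§4.1) and the family of fees (§4.2). We then determine which parameters give these properties (§4.3). Fix $0<c<1$ throughout.

### 4.1 Desired Properties

**$c$-Non-Splitting.** If $O^A\le cR^A$ is a sum of two or more positive amounts $O^A_j$, then
$$G(R^A,R^B,O^A)<\sum_j G(R^A,R^B,O^A_j).$$

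**$c$-Smaller-Better.** If $0<O^A\le cR^A$ and $\lambda>1$, then
$$G(R^A,R^B,O^A)<G(\lambda R^A,\lambda R^B,O^A).$$

### 4.2 Trading Fee Function

For rate bounds $0\le r_{\min}\le r_{\max}$ and real parameters $\beta_1,\dots,\beta_5$, SAMM charges

$$
\mathit{tf}=\frac{R^B}{R^A}\,O^A\cdot\max\Big\{r_{\min},\ \min\big\{r_{\max},\ \beta_1(R^A)^{\beta_2}(R^B)^{\beta_3}(O^A)^{\beta_4}+\beta_5\big\}\Big\}. \tag{1}
$$

### 4.3 Parameter Selection

Call the parameters *admissible* if

$$
\beta_1<0,\quad \beta_2=-\beta_4,\quad \beta_3=0,\quad 0<\beta_4\le1,\quad \beta_5\le r_{\max},\quad \beta_5+\beta_1c^{\beta_4}\ge r_{\min}, \tag{2}
$$

and

$$
-\beta_1\beta_4\,c^{\beta_4-1}\ge(1-c)^{-2}. \tag{3}
$$

These are the hypotheses of [1, Theorem 4.4] without its condition $\beta_1\beta_4(\beta_4+1)c^{\beta_4-1}(1-c)^3\le-2$, which is strictly stronger than (3). They exclude no fee of the family that has the desired properties:

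**Proposition 4.1.** *If a fee of the form (1) is $c$-smaller-better, its parameters are admissible.*

The proof of (S1)–(S5) does not use this proposition, so we leave it to Appendix A. For sufficiency, define the *fee rate* and the *unit price*

$$
r(t)=\beta_5+\beta_1t^{\beta_4},\qquad u(t)=\frac1{1-t}+r(t).
$$

**Theorem 4.2 (S1).** *Let the parameters be admissible. Then $r$ and $u$ are non-negative and strictly decreasing on $[0,c]$. For $t=O^A/R^A\le c$,*

$$
\mathit{tf}=\frac{R^B}{R^A}\,O^A\,r(t),\qquad G=\frac{R^B}{R^A}\,O^A\,u(t). \tag{4}
$$

*The fee is $c$-non-splitting and $c$-smaller-better.*

*Proof.* By (2), the expression being clipped in (1) is $r(t)$, which decreases strictly from $r(0)\le r_{\max}$ to $r(c)\ge r_{\min}\ge0$. So clipping has no effect, and (4) follows. For $0<t<c$, the conditions $\beta_4\le1$ and (3) give

$$
-r'(t)=-\beta_1\beta_4t^{\beta_4-1}\ge-\beta_1\beta_4c^{\beta_4-1}\ge(1-c)^{-2}>(1-t)^{-2}.
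$$

Hence $u'(t)<0$. Splitting an order or scaling up the shard strictly lowers $t$ for every unit bought, and leaves $R^B/R^A$ unchanged. By (4), each strictly raises the cost. ∎

With Proposition 4.1, this gives the exact range for the linear rate chosen in [1]. The sufficient condition in [1, Corollary 4.5] has exponent $-1/3$ in place of $-1/2$.

**Corollary 4.3.** *Let $\beta_1<-1$ and $(\beta_2,\beta_3,\beta_4,\beta_5)=(-1,0,1,r_{\max})$. Both properties hold if and only if*

$$
c\le\min\Big\{1-(-\beta_1)^{-1/2},\ \frac{r_{\max}-r_{\min}}{-\beta_1}\Big\}.
$$

## 5 Analysis of Game-Theoretic Security

We write the game of [1] in units of market value (§5.1) and then find its equilibria (§5.2). The parameters are admissible throughout this section.

### 5.1 Game Model

**System State.** The *size* of shard $i$ is $x_i=p^AR_i^A=p^BR_i^B$. The state is $x=(x_1,\dots,x_n)$, and it is *balanced* if all sizes are equal. By (4), buying either token to a value $b\le cx_i$ from shard $i$ costs value $b\,u(b/x_i)$, of which $b\,r(b/x_i)$ is the fee. We can thus treat both trade directions at once.

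**Liquidity Provider Actions.** A provider at state $x$ holds value $L>0$ of each token and deposits the tokens at the market ratio. Her action is a new state $y$ with

$$
y_i\ge x_i\ \text{ for all } i,\qquad \sum_i(y_i-x_i)\le L.
$$

The deposit gives her the fraction $1-x_i/y_i$ of shard $i$.

**Trader Actions.** A trader at state $y$ receives an order, whose direction and value $b>0$ are drawn from a fixed distribution. She chooses amounts $b_i\ge0$ with $\sum_i b_i=b$. As in [1], every order is at most $c$ times the size of every shard. Sizes never decrease, so it is enough to require this at the initial state.

**Utility and Strategies.** The trader's cost and the preceding provider's revenue are, respectively,

$$
\sum_i b_i\,u(b_i/y_i)\qquad\text{and}\qquad\sum_i\Big(1-\frac{x_i}{y_i}\Big)\,b_i\,r(b_i/y_i).
$$

Traders minimize expected cost. Providers are *myopic*: they maximize the expected revenue of their deposit in the next step. We condition on that step being a trade, which scales utility by a positive constant. Strategies may be randomized and may depend measurably on the history.

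**Solution Concept.** A *round* $(x,L)$ consists of a provider's move followed by a trader's move. A pair of strategies is an SPNE of the round if the trader's strategy is optimal after every deposit and every order, and the provider's strategy is a best response to it. No player's utility depends on later steps. So, as in [1], a profile is an SPNE of the sequential game exactly when every trader acts optimally and every round is in equilibrium.

### 5.2 SAMM Equilibrium

#### 5.2.1 Trader Strategy

No part of an order can have a larger ratio than the whole order has in a smallest shard. This settles the trader's problem.

**Theorem 5.1 (S2).** *Let the parameters be admissible and let $0<b\le c\min_i y_i$. A trader's strategy at state $y$ is optimal if and only if, with probability one, it buys the whole order from one smallest shard.*

*Proof.* Let $\mu=\min_i y_i$. Every action has $b_i/y_i\le b/\mu\le c$ for all $i$. Since $u$ is strictly decreasing,

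$$
\sum_i b_i\,u(b_i/y_i)\ \ge\ \sum_i b_i\,u(b/\mu)=b\,u(b/\mu).
$$

Equality holds exactly when each $i$ with $b_i>0$ has $b_i/y_i=b/\mu$, that is, $b_i=b$ and $y_i=\mu$. Taking expectations proves the claim. ∎

Choosing a smallest shard uniformly is therefore a dominant strategy. Any strategy that splits or uses a larger shard with positive probability is strictly worse. In a balanced state, the uniform choice is the *perfect parallelism* strategy of [1].

#### 5.2.2 Liquidity Provider Strategy

Fix a round $(x,L)$ and let $m=\min_i x_i$. A *fillup action* spends the whole budget and deposits only in shards that end up smallest. Equivalently, it has the form

$$
y_i^*=\max\{x_i,h\},\qquad\text{where}\quad\sum_i\max\{h-x_i,0\}=L. \tag{5}
$$

The sum is zero for $h\le m$, and is continuous, strictly increasing, and unbounded for $h\ge m$. So the *level* $h$ exists and is unique, and $h>m$. Moreover,

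$$
\text{every action } y\ne y^* \text{ has } \min_i y_i<h. \tag{6}
$$

Indeed, $\min_i y_i\ge h$ implies $y_i\ge y^*_i$ for all $i$, and $y^*$ already exhausts the budget.

We can now state the main theorem.

**Theorem 5.2.** *Let the parameters be admissible, let $L>0$, and let all orders satisfy $0<b\le cm$. A pair of strategies is an SPNE of the round $(x,L)$ if and only if each of the following holds with probability one:*

1. *After any given deposit and order, the trader buys everything from one smallest shard.*
2. *The provider plays the fillup action $y^*$.*
3. *After $y^*$, the trader uses a shard $i$ with $x_i=m$.*

*Proof.* By Theorem 5.1, item 1 says that the trader's strategy is optimal. Fix any such strategy. We show that a provider's strategy is a best response exactly when items 2 and 3 hold. Define

$$
V(s)=\Big(1-\frac ms\Big)\,\mathbb E\big[b\,r(b/s)\big],\qquad m\le s\le h.
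$$

This function is continuous by bounded convergence.

*The provider can approach $V(h)$.* Choose $k$ with $x_k=m$. For $m\le s<h$, she can play $y^*$ with its $k$-th coordinate lowered to $s$. Shard $k$ is then the only smallest shard, so it receives the order and her utility is $V(s)$. This tends to $V(h)$ as $s\to h$.

*She cannot exceed $V(h)$.* Suppose she plays $y$ and the trader uses shard $i$. Then $x_i\ge m$, and $y_i=\min_j y_j\le h$ by (6). Since $r$ is non-negative and decreasing, her revenue satisfies

$$
\Big(1-\frac{x_i}{y_i}\Big)\cdot b\,r(b/y_i)\ \le\ \Big(1-\frac mh\Big)\cdot b\,r(b/h), \tag{7}
$$

factor by factor. Both factors on the right are positive, because $h>m$ and $b/h<c$. So equality holds exactly when $x_i=m$ and $y_i=h$. By (6), $y_i=h$ means $y=y^*$. Taking expectations in (7), every provider strategy has utility at most $V(h)$, with equality exactly when items 2 and 3 hold.

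The supremum of her utility is thus $V(h)$, and her best responses are the strategies that attain it. ∎

**Corollary 5.3 (S3–S5).** *Under the assumptions of Theorem 5.2, the provider plays the fillup action in every SPNE, and an SPNE exists. If $x$ is balanced, depositing $L/n$ in each shard forms an SPNE of the round with every optimal trader strategy.*

*Proof.* The first claim is item 2.

For existence, take the profile proposed in [1]. Let $k$ be the first index with $x_k=m$. The provider plays $y^*$. The trader uses shard $k$ if it is still smallest, and otherwise a uniformly random smallest shard. Shard $k$ is smallest in $y^*$, so items 1–3 hold.

If $x$ is balanced, then $h=m+L/n$ and every shard has $x_i=m$. Item 3 then follows from item 1. ∎

Playing the profile above in every round, with all other traders choosing a smallest shard, gives an SPNE of the sequential game. The return to balance follows as well.

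**Corollary 5.4.** *Let the parameters be admissible and let all orders be at most $c\min_i x_i$. In any SPNE of the sequential game starting at $x$, almost surely, the state is balanced exactly when the providers who have moved have total budget at least $\sum_i(\max_j x_j-x_i)$.*

*Proof.* Filling up to one level and then to a higher level equals filling up once with the combined budget. So the state is given by (5), with $L$ the total budget so far (and $h=m$ before any provider moves). It is balanced exactly when $h\ge\max_j x_j$, which is the stated condition. ∎

**Note.** Item 3 explains why the equilibrium of [1] refers to the previous state. With $L=3$, both $x=(1,2)$ and $x=(2,1)$ fill up to $(3,3)$. The next trader must use shard 1 in the first case and shard 2 in the second. No rule based on the current sizes alone supports an equilibrium in both rounds.

## 6 Conclusion

For small orders and myopic providers, SAMM's incentive guarantees rest on two inequalities. A trader pays at least the unit price of her whole order in a smallest shard. A provider earns at most what she would get by raising an initially smallest shard to the fillup level and receiving the trade there. The equality cases describe every equilibrium. The argument keeps the modeling assumptions of [1], and does not address larger orders, moving prices, or providers with longer horizons.

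## A Proof of Proposition 4.1

**Proposition 4.1 (restated).** *If a fee of the form (1) is $c$-smaller-better, its parameters are admissible.*

The necessity of (2) is [1, Proposition 4.3], and we follow its boundedness argument. We add the necessity of (3).

*Proof.* Write $R^A=z$, $R^B=pz$, and $t=O^A/z$, and let $\rho\in[r_{\min},r_{\max}]$ be the clipped rate in (1). Then

$$
G=p\,O^A\Big(\frac1{1-t}+\rho\Big).
$$

Fix $p$ and $O^A$. By assumption, $G$ is strictly increasing in $z$ on the open ray $z>O^A/c$. The term $1/(1-t)$ decreases there, so $\rho$ is strictly increasing and equals neither $r_{\min}$ nor $r_{\max}$. Clipping is therefore inactive, and

$$
\rho=\beta_5+\beta_1\,p^{\beta_3}\,z^{\beta_2+\beta_3+\beta_4}\,t^{\beta_4}\qquad\text{for all } p,z>0 \text{ and } 0<t<c.
$$

Since $\rho$ is not constant, $\beta_1\neq0$. Since it is bounded in $p$ and in $z$, we get $\beta_3=0$ and $\beta_2=-\beta_4$.

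Thus $\rho=r(t)$, and $r$ is bounded and strictly decreasing on $(0,c)$. This forces $\beta_4>0$ and $\beta_1<0$. Letting $t\to0$ and $t\to c$ gives $\beta_5\le r_{\max}$ and $\beta_5+\beta_1c^{\beta_4}\ge r_{\min}$.

Finally, $G=pO^Au(O^A/z)$ increases in $z$, so $u'\le0$ on $(0,c)$. That is,

$$
-\beta_1\beta_4\ge\frac{t^{1-\beta_4}}{(1-t)^2}\qquad\text{for } 0<t<c.
$$

Letting $t\to0$ gives $\beta_4\le1$, and letting $t\to c$ gives (3). ∎
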